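# Cycle-Induced Instability in Fully Stochastic Primal-Dual Optimization: Critical Step Size Exponents from 2/7 to 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract— This paper asks how slowly the step sizes $\eta_t$ of the fully stochastic proximal primal-dual (FSPPD) algorithm may decay, for smooth strongly convex objectives and a gradient oracle of linear growth. The answer is governed by the cycles of the network. We prove that the primal-dual iterates converge almost surely when $\sum\eta_t=\infty$ and $\sum\eta_t^3<\infty$. Under a persistent noise condition, which requires a cycle, cube summability is also necessary among small, slowly varying steps, and every small constant step size is unstable in mean square. For $\eta_t\asymp t^{-\alpha}$, the primal iterates converge on trees for all $\alpha\in(0,1]$, whereas under persistent noise their critical exponent lies in $[2/7,1/3]$. With uniform single-edge gossip, it is $2/7$ for scalar problems on a ring and $1/3$ when the algebraic connectivity is at least $6$. For quadratic objectives satisfying an irreducibility condition we give an exact formula, which attains every intermediate value.**

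## I. INTRODUCTION

We study the consensus problem

$$\min_{x_1,\dots,x_n\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_i=x_j\ \ \forall (i,j)\in\mathcal E \tag{1}$$

on a connected graph $\mathcal G=([n],\mathcal E)$. Yau and Wai [1] introduced the FSPPD algorithm for (1). It stores one multiplier per edge, and it samples the edges, the coordinates and the gradients. Building on [2], they proved that a weighted average of the iterates converges when $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$, $\eta_{t+1}/\eta_t\to1$ and the consensus step size is small.

Later work suggests that much larger steps should be safe. The successor algorithm [3] tolerates constant steps, but it uses the unsampled incidence matrix in its multiplier term. Stochastic approximation with a unique, exponentially stable equilibrium and noise with all moments converges for $\eta_t\asymp t^{-\alpha}$ with any $\alpha\in(0,1]$; see [4], [5]. Non-unique multipliers with sampled constraints are treated in [6], for a different method with square summable steps. On a fixed graph, higher connectivity can shrink the stable range of primal-dual step sizes [7].

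This paper looks at a variable that the mean dynamics cannot see. If $\mathcal G$ has cycles, the multipliers are determined only up to a circulation $c$. In synchronous edge-based methods such a component leaves the primal iterates unaffected, and it has been used to carry privacy noise [8]. In FSPPD, however, a circulation cancels only on average. Informally, it sustains a primal error of squared size $\eta_t\|c\|^2$. Each iteration writes $\eta_t$ times a sample of this error back into $c$, so $\mathbb E\|c\|^2$ grows at the relative rate $\eta_t^3$. We determine when this loop defeats the algorithm. Under the smoothness and growth assumptions of Section II, our contributions are:

- Non-summable, cube summable steps give almost sure convergence of the last iterate, for every consensus step size. Under persistent noise and for small, slowly varying steps, the condition is necessary, and the mean square error is of order $\eta_t\exp(\Theta(\sum_{s<t}\eta_s^3))$.
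- Under persistent noise, the primal iterates are almost surely unbounded for $\alpha\le2/7$. This bound is exact for a one-dimensional cycle space. Under a trace condition, which holds for uniform gossip on well connected graphs, they grow like $\exp(\Theta(t^{1-3\alpha}))$ for every $\alpha<1/3$, even after averaging.
- For irreducible quadratic problems with persistent noise, the critical exponent is $2/(6+p^\star)$, where $p^\star\in[0,1]$ is the moment index of an explicit linear diffusion.
- The instability comes from the simultaneous (Jacobi) updates. With Gauss-Seidel ordering, the primal iterates converge for all $\alpha\in(0,1)$.

Our tools are the perturbed test function method [9], the Lyapunov function of [10], the trace condition for transience of martingales [11], and moment stability of linear diffusions [12]. Noise-driven motion along a manifold of equilibria is classical [13]. It typically takes $\eta^{-2}$ iterations, whereas here it takes $\eta^{-3}$, because the noise along the manifold vanishes on the manifold itself.

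**Notations.** We write $\Delta y=y_{t+1}-y_t$, $\mathbb E_t$ for expectation given the past $\mathcal F_t$, and $\tau_t=\sum_{s<t}\eta_s^3$. The index $t$ is dropped when clear. The positive constants $\kappa,C$ are deterministic, independent of $t$, and may change between lines.

## II. PROBLEM STATEMENT

Let $A$ be the incidence matrix of $\mathcal G$, and let $\widetilde I(\xi)$ be the random binary diagonal matrix that selects edges and coordinates. Put $\widetilde A=\widetilde I(\xi)(A\otimes I_d)$ and $\widetilde L=\widetilde A^\top\widetilde A$, with means $\bar A,\bar L$. Let $g(x;\xi)$ be the stochastic gradient, including the agent activation weights of [1]. For a consensus step size $\gamma\ge0$ and a deterministic initial point, FSPPD [1, (19)] reads, after a shift in the index of $\eta$,

$$x^{t+1}=x^t-\eta_t\big(I+2\gamma\eta_t\operatorname{Diag}\widetilde L\big)^{-1}\big(g(x^t;\xi)+\widetilde A^\top\lambda^t+\gamma\widetilde Lx^t\big),\tag{2a}$$

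$$\lambda^{t+1}=\lambda^t+\eta_t\widetilde Ax^t,\tag{2b}$$

where $\xi=\xi^{t+1}$ is drawn i.i.d. The following assumption is in force throughout. It adds Lipschitz continuity to the setting of [1].

**Assumption II.1** (Regularity). *The function $f$ is $\mu$-strongly convex with Lipschitz gradient, and $\mathbb E\widetilde I$ has a positive diagonal. Moreover, $\mathbb Eg(x;\xi)=\nabla f(x)$ and $\|g(x;\xi)\|\le\sigma_0+\sigma_1\|x\|$.*

**Active Cycle Space.** The saddle points form the set $\mathcal Z^\star=\{x^\star\}\times(\lambda^\star+\ker\bar A^\top)$, where $\lambda^\star\in\operatorname{range}\bar A$ solves $\nabla f(x^\star)+\bar A^\top\lambda^\star=0$. Let $\mathcal S$ be the span of the ranges of all realizations of $\widetilde A$ that have positive probability. The component of $\lambda^t$ orthogonal to $\mathcal S$ never changes and never enters (2a). Define

$$\mathcal C=\mathcal S\cap\ker\bar A^\top,\qquad r=\dim\mathcal C .$$

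On a tree, $r=0$. If one edge is active at a time, then $\mathcal S$ is the whole space and $r=d(|\mathcal E|-n+1)$.

Let $\Pi$ and $P$ be the orthogonal projections onto $\operatorname{range}\bar A$ and $\mathcal C$. We use the coordinates

$$e=x-x^\star,\quad v=\Pi\lambda-\lambda^\star,\quad u=(e,v),\quad c=P\lambda,\quad \rho=\sqrt{1+\|c\|^2}.$$

Set $N=P\widetilde A$, $Q=\mathbb E[N^\top N]$ and $q=\|e\|_Q^2$. Since $\mathbb EN=0$ and $\widetilde Ax^\star=0$, the circulation $c^t$ is a martingale:

$$\Delta c=\eta Ne,\qquad \mathbb E_t\Delta\rho^2=\eta^2q.\tag{3}$$

For $0\neq c\in\mathcal C$, the vector $N^\top c=\widetilde A^\top c$ lies in the range of $Q$. It is not almost surely zero, because $c\in\mathcal S$. Hence

$$\mathbb E\|N^\top c\|_Q^2\ge\kappa\|c\|^2\qquad\forall c\in\mathcal C.\tag{4}$$

The next assumption is used only where stated.

**Assumption II.2** (Persistent Noise). *The map $g(\cdot;\xi)$ is continuous, and $\mathbb E\|g(x^\star;\xi)+\widetilde A^\top\lambda\|_Q^2>0$ for all $(x^\star,\lambda)\in\mathcal Z^\star$.*

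This forces $r\ge1$. Conversely, it holds whenever $r\ge1$, $g$ is continuous and $\mathbb E\operatorname{Cov}(g(x^\star;\xi)\mid\widetilde I)\succ0$. Section V shows that it can also hold with exact gradients.

## III. LYAPUNOV FUNCTION DEVELOPMENT

We first show that $u$ contracts and is excited in proportion to $\rho$.

**Lemma III.1.** *There are $\bar\eta>0$ and a positive definite quadratic form $V(u)$ such that, for $\eta\le\bar\eta$,*

$$\|\Delta u\|\le C\eta(\rho+\|u\|),\qquad \mathbb E_t\Delta V\le-\eta\|u\|^2+C\eta^2\rho^2.\tag{5}$$

*Under Assumption II.2, there is also a quadratic form $W(u)$ such that*

$$\mathbb E_t\Delta q\ge\kappa\eta^2\rho^2-C\eta\sqrt q\,\|u\|-C\eta^2\|u\|^2,\tag{6}$$

$$\mathbb E_t\Delta W\ge\kappa(\eta^2\rho^2+\eta\|u\|^2)-\eta q.\tag{7}$$

*Proof.* By (2), $\Delta v=\eta\Pi\widetilde Ae$ and

$$\Delta e=-\eta\zeta+O(\eta^2(\rho+\|u\|)),\qquad \zeta=g(x;\xi)+\widetilde A^\top(\lambda^\star+v+c)+\gamma\widetilde Le.\tag{8}$$

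This gives the first bound in (5). We have $\mathbb E_t\zeta=h+\bar A^\top v$, where $h=\nabla f(x)-\nabla f(x^\star)+\gamma\bar Le$ satisfies $\langle h,e\rangle\ge\mu\|e\|^2$ and $\|h\|\le C\|e\|$. In the direction $(-h-\bar A^\top v,\bar Ae)$, the derivative of $\|u\|^2+2\epsilon\langle e,\bar A^\top v\rangle$ is at most

$$-2\mu\|e\|^2+C\epsilon\|e\|^2-\epsilon\|\bar A^\top v\|^2 .$$

The matrix $\bar A^\top$ is injective on $\operatorname{range}\bar A$. So for small $\epsilon$, a multiple $V$ of this form is positive definite with derivative at most $-2\|u\|^2$. The remaining terms of $\mathbb E_t\Delta V$ are $O(\eta^2(\rho+\|u\|)^2)$, which proves (5).

Next, $\mathbb E\|g(x^\star;\xi)+\widetilde A^\top(\lambda^\star+c)\|_Q^2$ is a positive quadratic polynomial in $c$. Its leading part is definite by (4), so it is at least $\kappa\rho^2$. Continuity and linear growth give $\mathbb E\|g(x;\xi)-g(x^\star;\xi)\|^2\le\epsilon+C_\epsilon\|e\|^2$ for every $\epsilon>0$. Thus (8) yields $\mathbb E_t\|\Delta e\|_Q^2\ge\kappa\eta^2\rho^2-C\eta^2\|u\|^2$. Also,

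$$|\langle e,Q\,\mathbb E_t\Delta e\rangle|\le C\eta\sqrt q\,(\|u\|+\eta\rho).$$

Applying Young's inequality to $\eta^2\sqrt q\rho$ gives (6). Applying it again and using (5),

$$\mathbb E_t\Delta(q-2\epsilon V)\ge(\kappa-C\epsilon)\eta^2\rho^2+\epsilon\eta\|u\|^2-C_\epsilon\eta q$$

for small $\eta$. Fix a small $\epsilon$ and set $W=(q-2\epsilon V)/C_\epsilon$. □

Under Assumption II.2, put $Z_t=\rho_t^2+\eta_tW_t$. The terms in $q$ from (3) and (7) cancel in its drift. Suppose $\limsup\eta_t<\bar\eta$ and $\Delta\eta=o(\eta^2)$. Since $|W_{t+1}|\le C(\|u\|^2+\eta^2\rho^2)$, we get for large $t$

$$\mathbb E_t\Delta Z\ge\kappa\eta^3\rho^2.\tag{9}$$

**Pathwise Estimates.** For the rest of this section,

$$\eta_t=a_0(a_1+t)^{-\alpha},\qquad a_0,a_1>0.\tag{10}$$

Put $\varepsilon_t=\eta_t^{9/20}$, and call the time $t$ *good* if $\|u^t\|\le\varepsilon_t\rho_t$.

**Lemma III.2.** *The following hold almost surely.*

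*(a) If $0<\alpha<1$ and $0<\delta<1/2$, then $\|u^t\|\le\eta_t^{1/2-\delta}\rho_t$ for all large $t$.*

*(b) If $0<\alpha\le1/3$ and Assumption II.2 holds, then $\max_{t\le s\le2t}\|e^s\|\ge\kappa\sqrt{\eta_t}\rho_t$ for all large $t$.*

*Proof.* (a) Let $Y=V/\rho^2$ and $J=(Y/\eta^{1-\delta})^k$, with an integer $k\ge2$ such that $\sum\eta_t^{1+k\delta}<\infty$. It suffices to show that $J_t\le1$ eventually.

On $\{J\le1\}$ and for large $t$, we have $\|u\|\le\rho$, $|\Delta\rho^{-2}|\le C\eta\rho^{-2}$ and $|\mathbb E_t\Delta\rho^{-2}|\le C\eta^2\rho^{-2}$. By (5),

$$\mathbb E_t\Delta Y\le-\kappa\eta Y+C\eta^2,\qquad|\Delta Y|\le C\eta(\sqrt Y+\eta).$$

Taylor's formula and Young's inequality give

$$\mathbb E_tY_{t+1}^k\le(1-k\kappa\eta)Y^k+C\eta^2(Y+\eta^2)^{k-1}\le(1-\kappa\eta)Y^k+C\eta^{k+1}.$$

As $\eta_t/\eta_{t+1}=1+o(\eta_t)$, it follows that $\mathbb E_t\Delta J\le C\eta^{1+k\delta}$. By the supermartingale maximal inequality, starting from a large time with $J\le1/2$, the process stays at most $1$ forever with conditional probability at least $1/4$.

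Such times occur infinitely often. Indeed, on $\{J>1/2\}$ we have $V\ge\eta^{1-\delta}\rho^2/2\ge\eta/2$, so (5) gives $\mathbb E_tV_{t+1}\le(1-\kappa\eta)V$. The probability that $J>1/2$ throughout $[t_1,t]$ is therefore at most $2\eta_t^{-1}\mathbb EV_{t_1}\exp(-\kappa\sum_{s=t_1}^{t-1}\eta_s)$, which tends to zero. Lévy's zero-one law finishes the proof.

(b) Write $\eta=\eta_t$ and $\ell=\lceil\eta^{-5/4}\rceil=o(t)$. While the times in $[t,t+\ell]$ remain good, (3) and (5) give

$$\rho_s/\rho_t=1+O(\eta^{1/5}),\qquad|W_s|\le C\eta^{9/10}\rho_t^2,\qquad|\Delta W_s|\le C\eta^{29/20}\rho_t^2 .$$

Consider the martingale part of $W$ over this window, stopped at the first time that is not good. By Azuma's inequality, it exceeds $\eta^{4/5}\rho_t^2$ in modulus with probability at most $2\exp(-\kappa\eta^{-1/20})$. This is summable in $t$. By the Borel-Cantelli lemma and part (a), we may sum (7) to obtain, for large $t$,

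$$\eta\sum_{s=t}^{t+\ell-1}q_s\ge(\kappa\ell\eta^2-C\eta^{4/5})\rho_t^2.$$

Since $\ell\eta^2\ge\eta^{3/4}$, some $q_s$ in the window is at least $\kappa\eta\rho_t^2$. □

From now on, we start processes at a large deterministic time and stop them at the first time that is not good. By part (a), the probability of ever stopping tends to zero as the starting time grows. Drift inequalities therefore need only hold at large good times.

**Lemma III.3.** *Let $0<\alpha\le1/3$, and let $U(u)$ be a quadratic form. Let $\phi,\psi$ be smooth on $\mathcal C$, with $\|\nabla^3\phi\|\le C\rho^{p-3}$ and $\|\nabla^j\psi\|\le C\rho^{p-2-j}$ for $j\le2$. Uniformly at good times,*

$$\mathbb E_t\Delta\phi=\tfrac12\eta^2\,\mathbb E_t\langle Ne,\nabla^2\phi\,Ne\rangle+o(\eta^3\rho^p),$$

$$\mathbb E_t\Delta(\eta\psi U)=\eta\psi\,\mathbb E_t\Delta U+o(\eta^3\rho^p).$$

*Moreover, $\eta\psi U=O(\eta^{19/10}\rho^p)$ at times $t$ and $t+1$.*

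*Proof.* We have $\mathbb E_t\Delta c=0$ and $\|\Delta c\|\le C\eta\varepsilon\rho$, so the first claim is Taylor's formula. For the others, write

$$\Delta(\eta\psi U)=\eta\psi\Delta U+\eta U\Delta\psi+\eta\Delta U\Delta\psi+\psi_{t+1}U_{t+1}\Delta\eta .$$

Then use $U=O(\varepsilon^2\rho^2)$, $\Delta U=O(\eta\varepsilon\rho^2)$, $\Delta\psi=O(\eta\varepsilon\rho^{p-2})$, $\mathbb E_t\Delta\psi=O(\eta^2\varepsilon^2\rho^{p-2})$ and $\Delta\eta=O(\eta^4)$. □

**Lemma III.4.** *Let $0<\alpha\le1/3$ and $p>0$, and let $\Phi_t$ be adapted. The hypotheses below are required at large good times, and the conclusions hold almost surely.*

*(a) Suppose $\Phi_t,\Phi_{t+1}\asymp\rho_t^p$ and $\mathbb E_t\Delta\Phi\le\eta^3(C-\kappa\rho^p)$. Then, for all $\epsilon>0$,*

$$\rho_t^p=O(t^{1-3\alpha+\epsilon}),\qquad\sum_tt^{-1-\epsilon}\rho_t^p<\infty,\qquad\|e^t\|\le t^{(1-3\alpha)/p-\alpha/2+o(1)}.$$

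*(b) Suppose Assumption II.2 holds, $|\Phi_t|,|\Phi_{t+1}|\le C\rho_t^p$ and $\mathbb E_t\Delta\Phi\ge\kappa\eta^3$. Then $\limsup\|e^t\|/(\sqrt{\eta_t}\,\tau_t^{1/p})=\infty$.*

*Proof.* (a) Apply the Robbins-Siegmund theorem [14] to $t^{-(1-3\alpha+\epsilon)}\Phi_t$, and then use Lemma III.2(a).

(b) By Lemma III.2(b), it suffices to show that $\rho_t^p/\tau_t$ is unbounded. We use twice that a bounded submartingale converges and has almost surely summable drift.

First, stop also when $\rho_t^p>K\tau_t$, for a given $K$. Then $Z_t/\tau_t^{2/p}$ is bounded. By (9) and $\tau_t\to\infty$, its drift is at least $\kappa\eta^3Z_t/\tau_t^{2/p}$. As $\sum\eta_t^3=\infty$, its limit is zero on paths that never stop. Hence, almost surely, $\rho_t^p/\tau_t$ is either unbounded or tends to zero.

Second, stop when $\rho_t^p>\epsilon\tau_t$, for a small $\epsilon$. Then $\Phi_t/\tau_t$ is bounded, and its drift is

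$$\big(\mathbb E_t\Delta\Phi-\eta^3\Phi_t/\tau_t\big)/\tau_{t+1}\ge\kappa\eta_t^3/(2\tau_{t+1}).$$

The sum of these terms diverges, so stopping occurs almost surely. This rules out $\rho_t^p/\tau_t\to0$. □

## IV. CONVERGENCE ANALYSIS

Our first result concerns the primal-dual pair and general step sizes.

**Theorem IV.1.** *Let Assumption II.1 hold, with any $\gamma\ge0$.*

*(a) If $\sum\eta_t=\infty$ and $\sum\eta_t^3<\infty$, then $(x^t,\lambda^t)$ converges almost surely to a point of $\mathcal Z^\star$.*

*(b) There is $\bar\eta>0$ with the following property. If Assumption II.2 holds, $\limsup\eta_t<\bar\eta$ and $\Delta\eta=o(\eta^2)$, then for large $t$*

$$\kappa\,\eta_t\exp(\kappa\tau_t)\le\mathbb E\|x^t-x^\star\|^2\le C\eta_t\exp(C\tau_t).$$

*If in addition $\sum\eta_t^3=\infty$, then $(x^t,\lambda^t)$ is almost surely unbounded.*

*Proof.* (a) Fix $\kappa$ with $\mathbb E_tV_{t+1}\le(1-\kappa\eta)V+C\eta^2\rho^2$, and consider only large times. Define

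$$\pi_{t,s}=\prod_{t<j<s}(1-\kappa\eta_j),\qquad\beta_{t+1}=\sum_{s>t}\eta_s^2\pi_{t,s},$$

so that $\beta_t=\eta_t^2+(1-\kappa\eta_t)\beta_{t+1}$. Choose $C_1$ with $q\le C_1V$. By (3), $\Phi_t=\rho_t^2+C_1\beta_tV_t$ satisfies

$$\mathbb E_t\Phi_{t+1}\le(1+C\eta_t^2\beta_{t+1})\Phi_t .$$

By telescoping, $\sum_{s>t}\eta_s\pi_{t,s}$ and $\sum_{t<s}\eta_t\pi_{t,s}$ are both at most $1/\kappa$. Since $2\eta_t^2\eta_s^2\le\eta_t^3\eta_s+\eta_s^3\eta_t$, we get $\sum\eta_t^2\beta_{t+1}\le\kappa^{-1}\sum\eta_t^3<\infty$. So $c^t$ is an $L^2$-bounded martingale and converges.

Next, (5) gives $(\Delta V)^2\le C\eta^2(V+\rho^2)(V+\eta^2\rho^2)$. By Young's inequality,

$$\mathbb E_tV_{t+1}^2\le(1-\kappa\eta)V^2+C\eta^3\rho^4 .$$

As $\sum\eta_t^3\rho_t^4<\infty$ almost surely, the Robbins-Siegmund theorem gives $V_t\to0$.

(b) The hypotheses imply $\sum\eta_t=\infty$ and $\eta_t/\eta_{t+1}=1+o(\eta_t)$. Put

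$$m_t=\mathbb E\rho_t^2,\qquad y_t=\frac{\mathbb EV_t}{\eta_tm_t},\qquad z_t=\frac{\mathbb Eq_t}{\eta_tm_t}.$$

By (3), $m_{t+1}=(1+\eta_t^3z_t)m_t\ge m_t$. By (5), $y_{t+1}\le(1-\kappa\eta_t)y_t+C\eta_t$. Hence $y_t,z_t\le C$ for large $t$. Now (6) and the Cauchy-Schwarz inequality give

$$\mathbb E\Delta q\ge\eta^2m_t(\kappa-C\sqrt{z_t}-C\eta).$$

After decreasing $\bar\eta$, this implies $z_{t+1}\ge(1-C\eta_t)z_t+\kappa\eta_t$. So $z_t\ge\kappa$ for large $t$. Therefore $\mathbb E\|e^t\|^2\asymp\eta_tm_t$ and $\Delta\log m_t\asymp\eta_t^3$, which proves the two bounds.

Finally, start at a large time and stop when $\|u\|+\rho$ first exceeds $K$. The stopped process $Z$ is bounded. By (9), its drift is at least $\kappa\eta_t^3$ before stopping. If $\sum\eta_t^3=\infty$, stopping must therefore occur almost surely, for every $K$. □

In particular, under persistent noise every small constant step $\eta$ gives a mean square error of $\exp(\Theta(\eta^3t))$.

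**Critical Exponent of the Primal Iterates.** For the steps (10), Theorem IV.1 settles $1/3<\alpha\le1$. Below $1/3$, the primal iterates can converge almost surely even though their mean square error explodes. Write $\bar x^t=\sum_{s\le t}\eta_sx^s/\sum_{s\le t}\eta_s$. Following [11], we say that the *trace condition* holds if, for some $\theta<1/2$,

$$\mathbb E\langle y,Ne\rangle^2\le\theta\|y\|^2\|e\|_Q^2\qquad\forall y\in\mathcal C,\ e\in\mathbb R^{nd}.\tag{11}$$

This condition involves only the graph and the sampling law.

**Theorem IV.2.** *Let Assumption II.1 hold and use (10) with $0<\alpha\le1/3$. If $r=0$, then $x^t\to x^\star$ almost surely. Under Assumption II.2, the following hold almost surely.*

*(a) $\limsup\|x^t-x^\star\|/(\sqrt{\eta_t}\,\tau_t)=\infty$. In particular, $x^t$ is unbounded if $\alpha\le2/7$.*

*(b) If $r=1$, then $\limsup\log\|x^t-x^\star\|/\log t=1-7\alpha/2$. Thus $x^t\to x^\star$ exactly when $\alpha>2/7$. Nevertheless, $\bar x^t\to x^\star$ for every $\alpha$ in the stated range.*

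*(c) If (11) holds and $\alpha<1/3$, then both $\log\max_{s\le t}\|x^s\|$ and $\log\max_{s\le t}\|\bar x^s\|$ are $\Theta(t^{1-3\alpha})$.*

*Proof.* If $r=0$, then $\rho=1$ and Lemma III.2(a) applies. The remaining drift computations take place at large good times.

(a) Take $\phi=\rho-\log(1+\rho)$. The eigenvalues of its Hessian are $1/(\rho(1+\rho))$ in the radial direction and $1/(1+\rho)$ otherwise. Both are at least $1/(2\rho^2)$, so Taylor's formula gives $\mathbb E_t\Delta\phi\ge\eta^2q/(8\rho^2)$. By (7) and Lemma III.3 with $p=0$, the function

$$\Phi=\phi+\eta W/(8\rho^2)$$

has drift at least $\kappa\eta^3$. Apply Lemma III.4(b) with $p=1$. For $\alpha<1/3$ we have $\sqrt{\eta_t}\tau_t\asymp t^{1-7\alpha/2}$.

(b) Fix $p\in(0,1)$ and put $b=p(1-p)/2$. Since $c$ is scalar,

$$\tfrac12(\rho^p)''=-b\rho^{p-2}+\tfrac12p(2-p)\rho^{p-4}\le-b\rho^{p-2}+\rho^{-2}.$$

Take

$$\Phi=\rho^p-b\eta\rho^{p-2}W+\|Q\|\eta\rho^{-2}V .$$

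Apply Lemma III.3. By (7), the second term cancels the drift $-b\eta^2q\rho^{p-2}$ and leaves at most $-\kappa\eta^3\rho^p$. By (5), the third term absorbs $\eta^2q\rho^{-2}$ at a cost of $C\eta^3$. So Lemma III.4(a) applies. Letting $p\uparrow1$ and using part (a) gives the exponent.

The same lemma gives $\rho_t=O(t)$. Hence, eventually, $\|e^t\|\le\varepsilon_t\rho_t=O(t^{1-p-9\alpha/20}\rho_t^p)$. With $p$ close to $1$, the summability in that lemma yields $\sum\|e^t\|/t<\infty$. Since $\eta_t/\sum_{s\le t}\eta_s\asymp1/t$, Kronecker's lemma gives $\bar x^t\to x^\star$.

(c) By (11) and Lemma III.3,

$$\mathbb E_t\Delta\log\rho^2\ge(1-2\theta)\eta^2q/\rho^2-o(\eta^3).$$

Set $\Phi=\log\rho^2+(1-2\theta)\eta W/\rho^2$ and $D_t=\eta^3+\eta^2\|u\|^2/\rho^2$. Then (7) gives $\mathbb E_t\Delta\Phi\ge\kappa D_t$. Also,

$$(\Delta\Phi)^2\le C(\eta^2\|u\|^2/\rho^2+\eta^{19/5})\le CD_t .$$

By the martingale strong law, the martingale part of $\Phi$ is $o(\sum_{s<t}D_s)$. So $\log\rho_t\ge\kappa\tau_t$ eventually, and Lemma III.2(b) gives the lower bound for $x$.

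For the upper bound, (3) and (5) show that $\exp(-C\tau_t)(\rho_t^2+\|Q\|\eta_tV_t)$ is eventually a nonnegative supermartingale. It is therefore bounded almost surely. The claim for $\bar x$ follows from

$$\max_{s\le t}\|\bar x^s\|\le\max_{s\le t}\|x^s\|\le Ct\max_{s\le t}\|\bar x^s\|,$$

where the second inequality expresses $x^s$ through $\bar x^s$ and $\bar x^{s-1}$. □

**Quadratic Objectives.** Let $f$ have constant Hessian $H$. The mean dynamics of $u$ are $\dot u=-Mu$, with

$$M=\begin{bmatrix}H+\gamma\bar L&\bar A^\top\\-\bar A&0\end{bmatrix}.$$

They are exponentially stable by the construction of $V$. Let $G(s)$ be the upper left block of $\exp(-sM)$. With an independent copy $N'$ of $N$, put $B(s)=NG(s)N'^\top$, acting on $\mathcal C$. Diagonalizing the integrated second moment of $B(s)$ gives finitely many matrices $B_k$ such that

$$\mathcal T(\Sigma):=\int_0^\infty\mathbb E[B(s)\Sigma B(s)^\top]\,ds=\sum_kB_k\Sigma B_k^\top .$$

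Call the problem *irreducible* if the $B_k$ have no common invariant subspace other than $\{0\}$ and $\mathcal C$. For independent Brownian motions $w_k$, consider the Itô equation

$$dX_s=\sum_kB_kX_s\,dw_k(s),\qquad X_0=I .$$

Set $\chi_p(s)=\mathbb E\|X_s\|^p$, and define

$$p^\star=\sup\big(\{0\}\cup\{p>0:\chi_p(s)\to0\text{ as }s\to\infty\}\big).$$

Since $\mathbb EX_s=I$, we have $p^\star\le1$.

**Theorem IV.3.** *Let Assumptions II.1 and II.2 hold for an irreducible quadratic problem. Use (10) with $0<\alpha<1/3$, or with $\alpha=1/3$ if $p^\star>0$. Then, with $1/0=\infty$,*

$$\limsup_{t\to\infty}\frac{\log\|x^t-x^\star\|}{\log t}=\frac{1-3\alpha}{p^\star}-\frac\alpha2\quad\text{almost surely.}$$

*Hence $x^t$ converges for $2/(6+p^\star)<\alpha\le1$ and is unbounded for $0<\alpha<2/(6+p^\star)$.*

*Proof.* We proceed in four steps.

1\) *Drift identity.* Let $e_u(s)$ be the primal part of $\exp(-sM)u$, and put

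$$\mathcal U(u)=\int_0^\infty\mathbb E[Ne_u(s)e_u(s)^\top N^\top]\,ds .$$

Its entries are quadratic forms in $u$, and its derivative along $-Mu$ is $-\mathbb E[Nee^\top N^\top]$. At good times, (8) gives $\mathbb E_t\Delta u=-\eta Mu+O(\eta^2\rho)$ and $\Delta u=-\eta(N^\top c,0)+O(\eta(1+\varepsilon\rho))$. Therefore

$$\mathbb E_t\Delta\mathcal U=-\eta\,\mathbb E_t[Nee^\top N^\top]+\eta^2\mathcal T(cc^\top)+O(\eta^2\rho(1+\varepsilon\rho)).$$

The generator of $X_sc$ is $\mathcal L\phi=\frac12\langle\nabla^2\phi,\mathcal T(cc^\top)\rangle$. Following [12], take $\phi(c)=\int_0^T\mathbb E\|X_sc\|^pds$. It is positive and smooth for $c\ne0$, because $X_s$ and $X_s^{-1}$ have all moments. It is homogeneous of degree $p$, and the Markov property gives $\mathcal L\phi=\mathbb E\|X_Tc\|^p-\|c\|^p$.

Modify $\phi$ inside the unit ball so that it is smooth and positive everywhere. By Lemma III.3, $\Phi=\phi+\frac\eta2\langle\nabla^2\phi,\mathcal U\rangle$ satisfies $\Phi_t,\Phi_{t+1}\asymp\rho_t^p$ and

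$$\mathbb E_t\Delta\Phi=\eta^3\big(\mathbb E\|X_Tc\|^p-\|c\|^p+O(\rho^{p-1})+o(\rho^p)\big).\tag{12}$$

2\) *Upper bound.* If $0<p<p^\star$, Jensen's inequality gives $\chi_p(T)\le1/2$ for some $T$. By (12), Lemma III.4(a) applies. Let $p\uparrow p^\star$.

3\) *Moment growth.* We claim that for every $p>p^\star$ there is $T$ with

$$\mathbb E\|X_Tc\|^p\ge2\|c\|^p\qquad\forall c\in\mathcal C.\tag{13}$$

For $c\neq0$, the range of $\mathbb E[X_1cc^\top X_1^\top]=\sum_j\mathcal T^j(cc^\top)/j!$ is the smallest invariant subspace containing $c$, which is $\mathcal C$. By compactness, $\mathbb E\|YX_1c\|^p\ge\kappa\|Y\|^p\|c\|^p$ for all matrices $Y$. The Markov property then gives, for each $p>0$,

$$\mathbb E\|X_{s+1}c\|^p\ge\kappa\,\chi_p(s)\|c\|^p.\tag{14}$$

It thus suffices to show that $\chi_p$ is unbounded.

Suppose that it is bounded, and pick $p_0\in(p^\star,p)$. The function $\chi_{p_0}$ is submultiplicative and does not tend to zero, so $\chi_{p_0}\ge1$. By (14) and Jensen's inequality, $\mathbb E\|X_sc\|^{p'}\asymp\|c\|^{p'}$ uniformly in $s\ge0$, for both $p'=p_0$ and $p'=p$. (For $s\le1$ this follows from the moment bounds.)

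Fix $\|c\|=1$, and let $\sigma$ be the time at which $\|X_sc\|$ leaves $(\epsilon,1/\epsilon)$. This time is almost surely finite, because (4) and $G(0)=I$ give $\mathcal L\|\cdot\|^2\ge\kappa\|\cdot\|^2$. Apply the strong Markov property at $\sigma\wedge s$ and let $s\to\infty$. This gives $\mathbb E\|X_\sigma c\|^{p'}\asymp1$, uniformly in $\epsilon$. However,

$$\mathbb E\|X_\sigma c\|^{p_0}\le\epsilon^{p_0}+\epsilon^{p-p_0}\,\mathbb E\|X_\sigma c\|^p\to0\quad\text{as }\epsilon\to0 .$$

This contradiction proves (13).

4\) *Lower bound.* Let $p>p^\star$. By (12) and (13), there is $K$ such that $\mathbb E_t\Delta\Phi\ge\eta^3$ when $\Phi\ge K$. Choose $\epsilon>0$ so that $\epsilon Z_t,\epsilon Z_{t+1}\le1$ at good times with $\Phi_t\le K+1$, and set

$$\Psi=\max\{\Phi-K,\ \min(\epsilon Z,1)\}.$$

If the first entry attains the maximum, then $\Phi\ge K$ and $\mathbb E_t\Delta\Psi\ge\eta^3$. Otherwise $\Phi\le K+1$, and (9) gives $\mathbb E_t\Delta\Psi\ge\epsilon\kappa\eta^3$. Apply Lemma III.4(b) to $\Psi$ and let $p\downarrow p^\star$. □

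**Gauss-Seidel Ordering.** The martingale property (3) relies on the use of $x^t$ in (2b). Exchanging the updated coordinates over the same active edges damps the circulation instead.

**Proposition IV.4.** *Let Assumption II.1 hold, and replace (2b) by $\lambda^{t+1}=\lambda^t+\eta_t\widetilde A(\xi^{t+1})x^{t+1}$. For the steps (10) with any $0<\alpha<1$, we have $x^t\to x^\star$ almost surely.*

*Proof.* The dual increment changes by $O(\eta^2(\rho+\|u\|))$, so the proofs of (5) and Lemma III.2(a) still apply. Now $\Delta c=\eta N(e+\Delta e)$. At good times, $\|\Delta c\|\le C\eta\varepsilon\rho$, and (8) gives

$$\mathbb E_t\Delta c=-\eta^2\,\mathbb E[NN^\top]c+O(\eta^2(1+\varepsilon\rho)).$$

By (4), $\mathbb E[NN^\top]$ is positive definite on $\mathcal C$. Thus $\mathbb E_t\Delta\rho^p\le\eta^2(C-\kappa\rho^p)$ for each $p\ge2$ and large $t$. The Robbins-Siegmund theorem, applied to $\rho_t^p/t$, gives $\rho_t=O(t^{1/p})$. Taking $p$ large, $\|u^t\|\le\varepsilon_t\rho_t\to0$. □

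## V. NETWORK EXAMPLES

We specialize to *uniform gossip*, the communication model in the experiments of [1]. One edge is drawn uniformly. Given the edge, each coordinate is sent with the same probability $\omega>0$. Then $P=P_0\otimes I_d$, where $P_0$ projects onto the cycle space $\ker A^\top$.

A ring with $d=1$ has $r=1$, so under persistent noise its critical exponent is $2/7$. Well connected networks lie at the other extreme.

**Proposition V.1.** *Under uniform gossip, the trace condition (11) holds whenever the algebraic connectivity $\mathsf a$ of $\mathcal G$ is at least $6$.*

*Proof.* We may assume that the blocks of $e$ sum to zero. Let $A_\iota^\top$ be the row of $A$ for the edge $\iota=(i,j)$. Then

$$(P_0)_{\iota\iota}=1-A_\iota^\top(A^\top A)^\dagger A_\iota\in[1-2/\mathsf a,\,1),$$

and so

$$\|e\|_Q^2=\frac\omega{|\mathcal E|}\sum_\iota(P_0)_{\iota\iota}\|e_i-e_j\|^2\ge\frac\omega{|\mathcal E|}(\mathsf a-2)\|e\|^2 .$$

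For a unit vector $y\in\mathcal C$, put $\pi_\iota=\|y_\iota\|^2$. These weights sum to one and satisfy $\pi_\iota\le(P_0)_{\iota\iota}$. By the Cauchy-Schwarz inequality,

$$\mathbb E\langle y,Ne\rangle^2\le\frac\omega{|\mathcal E|}\Big\|\sum_\iota\pi_\iota A_\iota A_\iota^\top\Big\|\,\|e\|^2 .$$

The Gram matrix of the vectors $\sqrt{\pi_\iota}A_\iota$ is dominated entrywise, in absolute value, by $\operatorname{Diag}(\pi)+\sqrt\pi\sqrt\pi^\top$. Its norm is therefore at most $1+\max_\iota(P_0)_{\iota\iota}<2$. Hence (11) holds with some $\theta<2/(\mathsf a-2)\le1/2$. □

This covers all complete graphs with $n\ge6$. On these graphs, gradient noise is not needed for instability. Suppose that, as in [1], only the two active agents use their gradients, and that these gradients are exact. The vector in Assumption II.2 is then supported on two agents, while $\ker Q$ is the consensus space. The assumption can thus fail only if $\nabla f_i(x_i^\star)+\nabla f_j(x_j^\star)=0$ for all pairs, which means that all $f_i$ share a minimizer. The experiments of [1] use $\alpha=1$, which is on the stable side of the threshold.

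The exponent can also depend on the objective.

**Proposition V.2.** *Every number in $(2/7,1/3)$ is the critical exponent of some quadratic problem on the triangle, with $d=2$ and one uniformly sampled coordinate.*

*Proof.* Take $H=I_3\otimes H_0$, where $H_0$ has eigenvectors $(1,\pm1)$. Add independent bounded gradient noise with positive definite covariance, so that Assumption II.2 holds. Let $b_1,b_2$ be the eigenvalues of $H_0+\frac\gamma2I$.

On vectors whose blocks sum to zero, $G(s)=I_3\otimes G_0(s)$. The eigenvalues $g_j(s)$ of $G_0(s)$ solve

$$\dot g_j=-b_jg_j-h_j/\sqrt{12},\qquad\dot h_j=g_j/\sqrt{12},\qquad(g_j,h_j)(0)=(1,0).$$

Differentiating $g_jg_k+h_jh_k$ shows that $\int_0^\infty g_jg_k\,ds=1/(b_j+b_k)$.

Identify $\mathcal C$ with $\mathbb R^2$. Each realization of $B(s)$ has a single possibly nonzero entry, proportional to the corresponding entry of $G_0(s)$. Up to a time change, the $B_k$ are therefore the two diagonal matrix units and $\sqrt\nu$ times the two off-diagonal ones, where

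$$\nu=\frac{\int(g_1-g_2)^2}{\int(g_1+g_2)^2}=\frac{(b_1-b_2)^2}{(b_1+b_2)^2+4b_1b_2}.$$

Every $\nu\in[0,1)$ occurs, and the family is irreducible for $\nu>0$.

At $\nu=0$, $X_s$ consists of two geometric Brownian motions, so $p^\star=1$. In the limiting family $\nu=1$, we have $\mathcal L\|c\|^p=\frac12p^2\|c\|^p$, so $p^\star=0$.

The conditions $\chi_p(T)<1$ and $\min_{\|c\|=1}\mathbb E\|X_Tc\|^p>1$ are open in $\nu$. They imply $p^\star\ge p$ and $p^\star\le p$, respectively. The first holds for some $T$ whenever $0<p<p^\star$. By (13), the second holds for some $T$ whenever $p>p^\star$ and $\nu>0$. Together with $p^\star\le1$, this shows that $p^\star$ is continuous in $\nu\in[0,1]$. It therefore takes every value in $(0,1)$, and Theorem IV.3 concludes the proof. □

**Conclusions.** Under persistent noise, the cycles of the network impose a step size limit on FSPPD that its mean dynamics do not reveal. For small, slowly varying steps, the primal-dual pair converges exactly when the steps are cube summable. For power law steps, the primal iterates have a critical exponent between $2/7$ and $1/3$. When $r\ge2$ and neither (11) nor Theorem IV.3 applies, we have only bracketed this exponent. The behavior exactly at $\alpha=2/(6+p^\star)$ for $r\ge2$ is also left open.
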